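# A POSTERIORI BOUNDS DO NOT MAKE VARIATIONAL AND QUASI-VARIATIONAL INEQUALITIES TRACTABLE IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known a posteriori bounds for strongly monotone variational inequalities imply that the projection residual is a bi-Lipschitz bijection. We prove that, without monotonicity, this property does not lead to an efficient method. Consider randomized procedures in $R^n$ that evaluate the operator exactly at points given with $K$ binary digits, where $K^2\ln(2K)\le cn$. They need more than $\exp(cn/K^2)$ evaluations to reach a fixed accuracy, even when the residual is bi-Lipschitz with an absolute constant. For deterministic procedures this remains true if the operator is smooth and all its derivatives are available. The lower bound also holds for quasi-variational inequalities with a strongly monotone linear operator and a bi-Lipschitz residual, arbitrarily close above the Nesterov–Scrimali threshold.

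2010 *Mathematics Subject Classifications.* 49J40, 65K15, 65Y20, 90C33.

*Key words and Phrases.* Variational inequality, Quasi-variational inequality, A posteriori bounds, Oracle complexity.

Let $C\subseteq R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$. The variational inequality asks for $x_*\in C$ with

$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

If the set depends on the point, one obtains the quasi-variational inequality, which asks for $x_*\in C(x_*)$ with

$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C(x_*).\tag{2}$$

Put $C(z)=C$ in the first case. In both cases the solutions are the zeros of the projection residual

$$r(z)=z-\Pi_{C(z)}(z-\beta F(z)),\quad\beta>0.$$

The usual assumptions are that, for all $x,y,z$,

$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|,\tag{3}$$

$$\|\Pi_{C(x)}(z)-\Pi_{C(y)}(z)\|\le\gamma\|x-y\|.\tag{4}$$

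Nesterov and Scrimali [14] proved unique solvability for $\gamma<\alpha/L$; see also [18] for moving sets. Extending the work of Pang [15], Jaćimović and Krnić [6, Theorems 1 and 3] obtained a posteriori bounds in this range. For $\beta=1/L$ they give

$$\|z-x_*\|\le\frac{2}{\alpha/L-\gamma}\,\|r(z)\|.\tag{5}$$

Replacing $C(\cdot)$ by $C(\cdot)+e$ and $F$ by $F-e/\beta$ preserves (3) and (4), and replaces $r$ by $r-e$. These results therefore say that $r$ is *$k$-bi-Lipschitz* for some $k$, that is, a bijection of $R^n$ with

$$k^{-1}\|z-z'\|\le\|r(z)-r(z')\|\le k\|z-z'\|.\tag{6}$$

Two uses of such bounds are proposed in [6]: stopping rules, and the construction of solution procedures. The first follows from (6) alone. We ask whether the second does.

There are reasons to expect so. Error bounds yield linear convergence of descent methods [12], and of projection methods for monotone problems [17]. Under (6) the gap function $\|r\|^2$ has no local minimum except $x_*$. Moreover, the curve $t\mapsto r^{-1}((1-t)r(z))$ joins $z$ to $x_*$ and has length at most $k^2\|z-x_*\|$. We show that the answer is nevertheless negative in finite precision, even if $n^{1/3}$ binary digits are allowed.

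The closest earlier results are the exponential lower bounds for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis [5]. They were extended to randomized procedures by Babichenko [1] and to the Euclidean norm by Rubinstein [16]. In these examples the residual is not injective, and the difficulty comes from an exponentially long path to the solution, which (6) excludes. Lower bounds for nonsmooth scalar functions without spurious stationary points are given in [10]. We know of no earlier superpolynomial lower bound under (6).

## 1 Projection Measures and Iterative Procedures

Let $K$ be a positive integer. We call $\Lambda\subset R^n$ a *$K$-digit set* if its points have norm at most $2^K$ and mutual distances at least $2^{-K}$. An example is the set of points of $2^{-K}Z^n$ of norm at most $2^K$.

A *procedure with $N$ evaluations on $\Lambda$* successively chooses at most $N$ points of $\Lambda$ and receives the exact value of $F$ at each. It then returns an arbitrary point $\hat z\in R^n$. Its choices may be adaptive and random, and all other computation is free.

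It is enough to consider $C=R^n$ and $\beta=1$, so that $r=F$.

**Theorem 1.** *There are absolute constants $k\ge1$ and $c>0$ with the following property. Suppose that $\Lambda\subset R^n$ is a $K$-digit set and*

$$K^2\ln(2K)\le cn,\qquad N\le\exp(cn/K^2).\tag{7}$$

*Then for every procedure with $N$ evaluations on $\Lambda$ there is a $k$-bi-Lipschitz operator $F$, whose zero satisfies $\|x_*\|\le1$, such that*

$$\|\hat z-x_*\|\ge c$$

*with probability at least $1-\exp(-cn/K^2)$.*

The proof starts from a map $x-h(x)$ that stays away from zero at all points a procedure can find. To restore injectivity we record $h(x)$ in the offsets of additional variables from finer and finer lattices. Lemma 3 allows us to bring these variables near the lattices. Lemma 4 does the recording, with a distortion independent of the number of lattices. Storing data in lattice offsets is an idea from watermarking [4]. We also borrow an auxiliary register and restore it afterwards, as in reversible and catalytic computation [2], [3].

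All constants in $O(\cdot)$ are absolute. We use Kirszbraun's theorem [8]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

The first lemma is a form of the known results [5], [1], [16]. We include a proof, whose formula is also related to [11].

**Lemma 1.** *Put $\varepsilon=1/100$. There is an absolute $c_0>0$ such that, for all large $d$, there is a random $O(1)$-Lipschitz map $h$ from $R^d$ to its unit ball with the following property. A procedure that evaluates $h$ at no more than $e^{c_0d}$ arbitrary points uses a point of*

$$X_h=\{x:\|x-h(x)\|<\varepsilon\}$$

*with probability at most $e^{-c_0d}$.*

**Proof.** Let $T=3\lceil e^{c_0d}\rceil$, and let $v_0,\dots,v_T$ be independent uniform unit vectors. For a fixed unit vector $v$,

$$P(|\langle v_j,v\rangle|>\varepsilon)\le2e^{-\varepsilon^2d/2}.\tag{8}$$

If $|\langle v_i,v_j\rangle|>\varepsilon$ for some $i\ne j$, put $h\equiv v_0$. Otherwise let $\Gamma$ be the piecewise linear curve with $\Gamma(j)=v_j$, extended as a constant on each side of $[0,T]$. It is 2-Lipschitz.

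A combination of at most five of the vectors satisfies $\|\sum a_jv_j\|^2\ge\frac12\sum a_j^2$. Comparing coefficients, we get for $t,t'\in[0,T]$

$$\|\Gamma(t)-\Gamma(t')\|\ge\tfrac12\min\{1,|t-t'|\},\qquad \operatorname{dist}\big(\Gamma(t),[v_0,\Gamma(t-2)]\big)\ge\tfrac12\ \text{ if }t\ge2.\tag{9}$$

Let $\ell(x)$ be the distance from $x$ to the curve. If $\ell(x)\le3\varepsilon$, let $t(x)$ be the barycenter of the weight $(4\varepsilon-\|x-\Gamma(t)\|)_+$ on $[0,T]$. This weight has integral at least $\varepsilon^2/4$. By (9) its support has diameter at most $16\varepsilon$, so

$$\|x-\Gamma(t(x))\|\le36\varepsilon.$$

For two such points with $\|x-x'\|\le\varepsilon$, both supports lie in an interval of length $18\varepsilon$. Hence $|t(x)-t(x')|=O(\|x-x'\|)$.

Put $h(x)=v_0$ if $\ell(x)\ge3\varepsilon$, and otherwise

$$h(x)=\kappa\,\Gamma(t(x)+\tau)+(1-\kappa)v_0.$$

Here $(\kappa,\tau)$ is the piecewise linear function of $\ell(x)$ equal to $(1,2)$ on $[0,\varepsilon]$, to $(1,-2)$ at $2\varepsilon$, and to $(0,-2)$ at $3\varepsilon$. The map $h$ is $O(1)$-Lipschitz.

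Let $x\in X_h$. If $h(x)$ were off the curve, we would have $\tau=-2$ and $t(x)>2$. Then (9) would give $\|x-h(x)\|\ge\frac12-36\varepsilon>\varepsilon$. So $h(x)$ is on the curve, whence $\ell(x)<\varepsilon$ and $h(x)=\Gamma(t(x)+2)$. Now (9) forces $t(x)>T-1$.

Let $i(x)$ be the largest $j$ with $\langle x,v_j\rangle\ge1/4$. Put $i(x)=0$ if there is no such $j$ or if $\|x\|>2$. The inequality $\|x-\Gamma(t)\|<4\varepsilon$, with $t\in[0,T]$, implies $t\le i(x)+1/2$. Thus $i(x)\ge T-1$ on $X_h$. Also, if $i(x)\le j-3$, then $h(x)=h_j(x)$, where $h_j$ is built in the same way from $v_0,\dots,v_j$ only.

Run the procedure, answering its $m$-th query $x_m$ by $h_{3m}(x_m)$. Then $x_m$ is independent of the vectors $v_j$ with $j>3m-3$. By (8), outside an event of probability $O(T^2e^{-\varepsilon^2d/2})$, all the vectors are nearly orthogonal and $i(x_m)\le3m-3$ for all $m$. In that case the run is the true run and avoids $X_h$. It remains to take $c_0$ small. □

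Let $E$ be $R^D$ with the Euclidean norm $\|z\|^2=D^{-1}\sum z_j^2$. For a set $J$ of indices put $\mu(J)=|J|/D$, and let $1_J$ be the coordinate projection. Fix

$$Q=2^{13},\qquad p=(64Q)^{-2},\qquad b=p/40.$$

**Lemma 2.** *There is an absolute integer $c_1\ge3$ such that, for $d\le M$ and $D=c_1M$, there are linear isometries $A:R^d\to E$ and $B:R^M\to E$ with*

$$\mu\{j:|(A\omega)_j|\le b\|\omega\|\}\le p/8\quad\text{for all }\omega\ne0,\tag{10}$$

$$\|1_JBs\|\le\|s\|/8\quad\text{whenever }\mu(J)\le2^{-18}.\tag{11}$$

**Proof.** We use Milman's theorem [13, Chapter 2]. Let $f$ be 1-Lipschitz on the unit sphere of $E$ and let $\tau>0$. If $D/M$ exceeds a number depending only on $\tau$, then $f$ is within $\tau$ of its mean on the unit sphere of some $M$-dimensional subspace.

A coordinate of a uniform unit vector of $E$ has density at most 1 and fourth moment at most 3. So $f(z)=D^{-1}\sum(2b-|z_j|)_+$ has mean at most $4b^2$. Taking $\tau=b^2$ gives (10), because $b\,\mu\{|z_j|\le b\}\le f(z)$.

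By Hölder's inequality, $f(z)=\max\{\|1_Jz\|:\mu(J)\le2^{-18}\}$ has mean at most $(3\cdot2^{-18})^{1/4}\le1/16$. Taking $\tau=1/16$ gives (11). □

Call the points of $Q(Z+\frac12)$ *cuts*. Let $\nu_\delta(z)$ be the $\mu$-measure of the set of indices $j$ for which $z_j$ is within $\delta$ of a cut.

**Lemma 3.** *There is an absolute $\delta_*\in(0,p]$ such that each $h$ from Lemma 1 determines an $O(1)$-Lipschitz map $u:E\to R^d$ with $\|u\|\le1/8$ and the following properties. The value $u(z)$ is computed from $O(1)$ evaluations of $h$. If none of them is made in $X_h$, then*

$$\nu_{\delta_*}(z+Au(z))\le p.$$

**Proof.** We first describe one step. Given $\pi\in[p,1]$ and $\delta\in(0,p]$, put

$$t=\sqrt\pi/4,\qquad\varrho=t\delta/2,\qquad\delta'=\varepsilon b\varrho/9,\qquad\zeta=t\delta'.$$

Call a pair $(z,\omega)$ with $\|\omega\|\le1$ *bad* if

$$\nu_\delta(z)\le\pi\quad\text{and}\quad\nu_{\delta'}(z+\varrho A\omega)>3\pi/4.$$

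We claim that two bad pairs with $\|z-z'\|\le\zeta$ satisfy $\|\omega-\omega'\|\le\varepsilon/3$.

Discard the indices for which $|z_j-z_j'|>\delta'$, or $\varrho|(A\omega)_j|>\delta/2$, or $\varrho|(A\omega')_j|>\delta/2$. By Chebyshev's inequality they have measure at most $3t^2=3\pi/16$. Let $J$ and $J'$ consist of the remaining indices at which $z+\varrho A\omega$ and $z'+\varrho A\omega'$, respectively, are within $\delta'$ of a cut.

Both sets have measure greater than $9\pi/16$. On both, $z_j$ is within $2\delta'+\delta/2\le\delta$ of a cut, so their union has measure at most $\pi$. Hence $\mu(J\cap J')>\pi/8\ge p/8$. On $J\cap J'$ the two cuts coincide, and therefore $\varrho|(A(\omega-\omega'))_j|\le3\delta'$. By (10),

$$\|\omega-\omega'\|\le3\delta'/(b\varrho)=\varepsilon/3,$$

as claimed.

Choose a maximal family of bad pairs whose first components are $\zeta\varepsilon/6$-separated. By the claim, $z\mapsto\omega$ is $2/\zeta$-Lipschitz on this family. Extend it to $g:E\to R^d$ by Kirszbraun's theorem, taking $g=0$ if the family is empty. By maximality and the claim,

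$$\|g(z)-\omega\|\le2\varepsilon/3\quad\text{for every bad pair }(z,\omega).$$

The map $g$ does not depend on $h$.

Put $z^+=z+\varrho Ah(g(z))$. If $g(z)\notin X_h$, the pair $(z,h(g(z)))$ is not bad. In that case $\nu_\delta(z)\le\pi$ implies $\nu_{\delta'}(z^+)\le3\pi/4$.

Start with $(\pi,\delta)=(1,p)$ and repeat the step, replacing $(\pi,\delta)$ by $(3\pi/4,\delta')$, until $\pi\le p$. The number of steps and all their parameters are absolute. Let $\delta_*$ be the last $\delta$, and let $u(z)$ be the sum of the vectors $\varrho h(g(\cdot))$ used. The numbers $\varrho$ sum to less than $1/8$. □

We call $z$ *clean* if $\nu_{\delta_*}(z)\le p$. Put $\rho(z)=\operatorname{dist}(z,QZ^D)$.

Fix an increasing piecewise linear homeomorphism $\psi$ of $R$ that commutes with translation by $Q$, fixes the cuts, and maps $[-Q/2+\delta_*,Q/2-\delta_*]$ onto $[-1/128,1/128]$. Applied coordinatewise, $\psi$ is $O(1)$-bi-Lipschitz on $E$ and moves points by at most $Q$. Moreover,

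$$\rho(\psi(z))\le\frac1{128}+\frac Q2\sqrt p=\frac1{64}\quad\text{for clean }z.\tag{12}$$

**Lemma 4.** *Let $\lambda_1>0$, $\lambda_{i+1}=\lambda_i/16$ and $\rho_i(z)=\lambda_i\rho(z/\lambda_i)$. For every $m$ there is an $O(1)$-bi-Lipschitz map $\Psi$ of $R^M\times E^m$ with the following property. If $\|s\|\le\lambda_1/2$ and $\rho_i(z_i)\le\lambda_i/64$ for $i=1,\dots,m$, then $(s',y)=\Psi(s,z)$ satisfies*

$$\|s'\|\le\lambda_{m+1}/2,\qquad\|y_i-z_i\|\le\lambda_i.$$

**Proof.** Let $\phi$ be the $Q$-periodic function with slopes $\pm1$ and $\phi(t)=t$ on $[-Q/4,Q/4]$. Put $q_i(z)=\lambda_iB^*\phi(z/\lambda_i)$, with $\phi$ applied coordinatewise. Then $q_i$ is 1-Lipschitz and $\|q_i\|\le\rho_i$.

Where $\rho_i\le4\lambda_i$, the coordinates at which the slope of $\phi$ is not 1 form a set $J$ with $\mu(J)\le256/Q^2=2^{-18}$. By (11), $2\|B^*1_JB\|\le1/32$. Integration gives

$$\|q_i(z+Bs)-q_i(z)-s\|\le\|s\|/32\quad\text{if }\rho_i\le4\lambda_i\text{ on }[z,z+Bs].\tag{13}$$

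Let $P_i$ be the result of the three successive shears

$$z_i\leftarrow z_i+Bs,\qquad s\leftarrow s-q_i(z_i),\qquad z_i\leftarrow z_i+Bs.$$

It sends $(s,z_i)$ to $(s',y_i)$, where

$$s'=s-q_i(z_i+Bs),\qquad s=s'+q_i(y_i-Bs'),\qquad y_i=z_i+B(s+s').\tag{14}$$

Each shear is the time-one map of a 1-Lipschitz vector field with straight trajectories. Define

$$G_i=\max\{\|s\|,\ \rho_1(z_1)-\lambda_1,\dots,\rho_i(z_i)-\lambda_i\},\qquad U_i=\{G_i\le3\lambda_i\}.$$

The functions $G_i$ are 1-Lipschitz, and the closed sets $U_i$ decrease with $i$.

Multiply the three fields by $\min\{1,(3-G_i/\lambda_i)_+\}$. The fields have norm at most $4\lambda_i$ on $U_i$, so the products are 5-Lipschitz. The composition $\sigma_i$ of their time-one maps is $e^{15}$-bi-Lipschitz and is the identity outside $U_i$. We put

$$\Psi=\sigma_m\circ\dots\circ\sigma_1.$$

Let $V_i$ be the open set of points whose three-segment trajectory under $P_i$ stays in $\{G_i<2\lambda_i\}$. On $V_i$ we have $\sigma_i=P_i$. We claim that

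$$U_{i+1}\subset\sigma_i(V_i).\tag{15}$$

To see this, put $t=3\lambda_i/16$ and follow the shears backwards from a point of $U_{i+1}$. At that point $\|s\|\le t$ and $\rho_l\le\lambda_l+t$ for $l\le i$. Along the three segments we obtain successively

$$\rho_i\le\lambda_i+2t,\qquad\|s\|\le\lambda_i+3t,\qquad\rho_i\le2\lambda_i+5t.$$

The other variables do not move. Thus $G_i\le\lambda_i+5t<2\lambda_i$ throughout, which proves (15).

Now fix any point $\xi^0$ and put $\xi^i=\sigma_i(\xi^{i-1})$. Let $j$ be the least index in $\{1,\dots,m-1\}$ with $\xi^j\notin U_{j+1}$, or $j=m$ if there is none. All maps after $\sigma_j$ are the identity near $\xi^j$. By (15), $\xi^{i-1}\in V_i$ for $i<j$. Hence, near $\xi^0$,

$$\Psi=\sigma_j\circ P_{j-1}\circ\dots\circ P_1.$$

Let $s^0,\dots,s^{j-1}$ be the successive values of $s$. Let $\Delta$ denote differences arising from two points sufficiently close to $\xi^0$. For $1\le i<j$, (13) and (14) give

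$$\|\Delta s^i\|\le\tfrac1{32}\|\Delta s^{i-1}\|+\|\Delta z_i\|,\qquad\|\Delta s^{i-1}\|\le\tfrac1{32}\|\Delta s^i\|+\|\Delta y_i\|.$$

The first inequalities imply $(\sum_i\|\Delta s^i\|^2)^{1/2}\le2\|\Delta\xi^0\|$. Together with the last formula in (14), this shows that $P_{j-1}\circ\dots\circ P_1$ is locally 7-Lipschitz. The second inequalities give the same bound for its inverse. So the homeomorphism $\Psi$ and its inverse are $7e^{15}$-Lipschitz near every point, and therefore globally.

Finally, take a point as in the statement. Suppose that before step $i$ we have $\|s\|\le\lambda_i/2$ and $\rho_l(y_l)\le\lambda_l$ for $l<i$. By (13), the map $P_i$ produces

$$\|s'\|\le\lambda_i/64+\lambda_i/64=\lambda_{i+1}/2.$$

Along its trajectory $\|s\|\le\lambda_i/2$, and $z_i$ moves by at most $17\lambda_i/32$, so $\rho_i\le\lambda_i$. The point therefore lies in $V_i$, and induction completes the proof. □

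**Proof of Theorem 1.** It suffices to obtain $\|x_*\|\le R_0$ for an absolute $R_0\ge1$, and to treat $K$ larger than an absolute constant. Indeed, $R_0\Lambda$ is a $K'$-digit set for every integer $K'\ge K+\log_2R_0$. So we may afterwards replace $F(z)$ by $F(R_0z)/R_0$ and decrease $c$.

Put $M=(K+1)d$ and $D=c_1M$. We use the variables

$$\xi=(x,z,a,w)\in R^d\times E^K\times R^M\times E^{2K}.$$

The total dimension is $O(K^2d)$. Choose the largest $d$ for which it is at most $n$, so that $d$ is of order $n/K^2$. Identify this space isometrically with a subspace of $R^n$. The maps $\Theta,\Xi,\Phi,f$ below act as the identity on all variables not mentioned. Put

$$\lambda_i=4\cdot16^{1-i},\qquad\lambda_i'=16^K\lambda_i,\qquad\eta=2\cdot16^{-K}.$$

Let $\Psi$ and $\Psi'$ be the maps of Lemma 4 for the scales $\lambda_1,\dots,\lambda_K$ and $\lambda_1',\dots,\lambda_{2K}'$.

*Construction.* Define $\Theta(x,z,a)$ by three operations.

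1. Replace $a$ by
$$s=(s_0,\dots,s_K)=a+\big(h(x),\lambda_1u(z_1/\lambda_1),\dots,\lambda_Ku(z_K/\lambda_K)\big).$$
2. Replace $x$ by $x-s_0$, and each $z_i$ by $\lambda_i\psi((z_i+As_i)/\lambda_i)$.
3. Apply $\Psi$ to $(s,z)$.

Each operation is $O(1)$-bi-Lipschitz. For the first two, this holds because they act separately on the pairs $(x,s_0)$ and $(z_i,s_i)$. Write

$$\Theta(x,z,0)=(x-h(x),\,y(x,z),\,s'(x,z)),\qquad f(\xi)=(x-h(x),\,y(x,z),\,a,\,w).$$

One value of $f$ is computed from $O(K)$ evaluations of $h$.

Let $\theta_1,\dots,\theta_{2K}$ be uniform on $[0,Q]^D$, independent of each other and of $h$. Put

$$\Xi(a,w)=\Psi'\Big(a,\big(\lambda_i'\psi(w_i/\lambda_i'+\theta_i)\big)_{i\le2K}\Big),\qquad\Phi=\Xi^{-1}\circ\Theta\circ\Xi.$$

Both maps are $O(1)$-bi-Lipschitz for every realization of $(h,\theta)$.

*Good points.* Call $\xi$ *good* if the following three conditions hold:

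- $\|\xi\|\le2^K$;
- all the vectors $w_i/\lambda_i'+\theta_i$ are clean;
- the computation of $f(\xi)$ does not evaluate $h$ in $X_h$.

Let $\xi$ be good. In the computation of $\Theta(x,z,0)$ we have $\|s\|^2\le1+\sum\lambda_i^2/64<(\lambda_1/2)^2$. Lemma 3, (12) and Lemma 4 therefore give

$$\|s'(x,z)\|\le\eta,\qquad\|y_i-z_i\|\le(Q+2)\lambda_i.$$

By (12) and Lemma 4 again, $\Xi(a,w)=(a',w')$ with $\|a'\|\le\eta$. Since $\Theta$ is $O(1)$-Lipschitz,

$$\Theta(\Xi(\xi))=(x-h(x),\,y(x,z),\,a',\,w')+O(\eta)=\Xi(f(\xi))+O(\eta).$$

Consequently, at every good point,

$$\|\Phi(\xi)-f(\xi)\|=O(\eta),\qquad\|f(\xi)-\xi\|=O(1),\qquad\|f(\xi)\|\ge\varepsilon.\tag{16}$$

*Exact agreement.* For good $\xi\in\Lambda$ put $W(\Phi(\xi))=f(\xi)-\Phi(\xi)$. Since $\Lambda$ is $2^{-K}$-separated, $W$ has Lipschitz constant $O(2^K\eta)=O(8^{-K})$. This is at most $1/2$ for large $K$.

Extend $W$ by Kirszbraun's theorem, and compose the extension with the projection onto a ball of radius $O(\eta)$ about the origin that contains the original values. Then

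$$F=(I+W)\circ\Phi$$

is $k$-bi-Lipschitz with an absolute $k$. It equals $f$ at all good points of $\Lambda$. For large $K$ it also satisfies $\|F-f\|\le\varepsilon/2$ at all good points.

*Probability estimate.* Run the procedure with the answers given by $f$, and let $\bar z$ be the projection of its output onto the ball $\|\xi\|\le2^K$. Consider the queried points together with $0$ and $\bar z$.

Computing $f$ at these points takes $O(K(N+2))$ evaluations of $h$. By (7), if $c$ is small, then $d$ is large and this number is at most $e^{c_0d}$. So Lemma 1 applies.

The run is independent of $\theta$, because $f$ does not depend on $\theta$. For a fixed $v\in E$, the coordinates of $v+\theta_i$ fall within $\delta_*$ of a cut independently, each with probability $2\delta_*/Q\le p/2$. By Hoeffding's inequality, $v+\theta_i$ fails to be clean with probability at most $e^{-p^2D/2}$. Thus, for small $c$, all the points considered are good except with probability at most

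$$e^{-c_0d}+2K(N+2)e^{-p^2D/2}\le\exp(-cn/K^2).$$

Fix a realization $(h,\theta)$ for which this bound holds with respect to the randomness of the procedure, and take the corresponding $F$. The point $0$ is good, so (16) gives $\|x_*\|\le k\|F(0)\|\le R_0$ with an absolute $R_0$. We may assume $R_0\le2^K$.

Whenever all the points considered are good, the run with $F$ coincides with the run with $f$. Then (16) gives

$$\|\hat z-x_*\|\ge\|\bar z-x_*\|\ge\|F(\bar z)\|/k\ge\varepsilon/(2k).\qquad\square$$

**Remark 1.** Theorem 1 also covers procedures that may use every point of the ball $\|z\|\le2^K$ but receive values with errors up to $k2^{-K}$. Take for $\Lambda$ a maximal $2^{-K}$-separated subset of the ball, and answer with the value at a nearest point of $\Lambda$.

**Remark 2.** For $K$ of order $\ln n$ the exponent is of order $n/\ln^2n$, which is optimal up to the logarithmic factor. Indeed, if $\|F(z)\|=t$, then $x_*$ lies within $kt$ of $z$. This ball has a $t/(4k)$-net of at most $(1+8k^2)^n$ points. After rounding to $2^{-K}Z^n$, one of them still halves the residual, provided $\sqrt n\,2^{-K}\le t/(4k)$.

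**Remark 3.** The constant $k$ depends neither on the dimension nor on the precision, but it is very large. The restriction on precision is essential to our proof. We do not settle the case of exact evaluation at arbitrary real points.

## 2 Linearization and Lower Bounds

If $F$ is smooth and $k$-bi-Lipschitz, then $\|F'(z)\|\le k$ and $\|F'(z)^{-1}\|\le k$ everywhere. Every linearized problem is then well conditioned. This still does not help a deterministic procedure.

**Theorem 2.** *There are absolute constants $k'\ge1$ and $c>0$ with the following property. Suppose that $\Lambda\subset R^n$ is a $K$-digit set, that (7) holds, and that a deterministic procedure receives $F$ and all its derivatives at no more than $N$ points of $\Lambda$. Then there is a $k'$-bi-Lipschitz operator $F$ of class $C^\infty$ for which*

$$\|x_*\|\le1,\qquad\|\hat z-x_*\|\ge c.$$

**Proof.** Supply the procedure with the first derivative $I$ and zero higher derivatives at every query. This turns it into a procedure that uses values only. Theorem 1 provides an operator $F_0$ with zero $z_0$ such that $\|z_0\|\le1$ and $\|\hat z-z_0\|\ge c$. Let $z_1,\dots,z_N$ be the queries, and put $y_i=F_0(z_i)$ for $0\le i\le N$.

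Choose a random orthogonal decomposition $R^n=E_1\oplus E_2$ with $\dim E_1=\lfloor n/2\rfloor$. Both components of a fixed vector have at least half its length, except with probability exponentially small in $n$ (see [7]). If $c$ is small, some decomposition has this property for all the differences $z_i-z_j$ and $y_i-y_j$.

Denote components by superscripts. The maps

$$g_1(z_i^1)=y_i^2-z_i^2,\qquad g_2(y_i^2)=y_i^1-z_i^1$$

are well defined and $2(k+1)$-Lipschitz. Extend them as constants to balls around the given points, so small that the Lipschitz constants at most double. Then extend by Kirszbraun's theorem and mollify on a still smaller scale. We obtain smooth $4(k+1)$-Lipschitz maps that keep the prescribed values near the given points.

Following a device of Klee [9], define $y=F(z)$ by two shears:

$$y^2=z^2+g_1(z^1),\qquad y^1=z^1+g_2(y^2).$$

This operator is smooth and $(4k+5)^2$-bi-Lipschitz. Near $z_i$ it equals $z\mapsto z-z_i+y_i$. Hence all the answers supplied are correct for $F$, and its zero is $z_0$. □

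**Remark 4.** No uniform bound on $F''$ is asserted. Under such a bound, the damped Newton method would need a number of steps independent of $n$.

## 3 Lower Bounds for Quasi-variational Inequalities

For $\gamma<\alpha/L$, problem (2) has the bound (5), and the method of [14] solves it at a linear rate independent of the dimension. For $\gamma>\alpha/L$ we now construct problems that keep unique solvability and a bound of the same form as (5), but admit no efficient procedure.

**Theorem 3.** *Let $k,c$ be as in Theorem 1. Suppose that $\Lambda\subset R^n$ is a $K$-digit set, that (7) holds, and that*

$$0<\alpha\le L,\qquad0<\gamma-\alpha/L\le1.$$

*There is a linear operator $F$ on $R^{2n}$ satisfying (3) with the following property. Consider any randomized procedure that knows $F$ and receives the whole set $C(x)$ at no more than $N$ points $x\in\Lambda\times R^n$. Then there is a map $C$, whose values are parallel affine subspaces and which satisfies (4), such that:*

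*(i) the residual with $\beta=1/L$ is a bijection, and for all $z,z'$*

$$\frac12\|r(z)-r(z')\|\le\|z-z'\|\le\frac{2k^2}{\gamma-\alpha/L}\,\|r(z)-r(z')\|;$$

*(ii) the unique solution of (2) satisfies $\|x_*\|\le1$, and $\|\hat z-x_*\|\ge c$ with probability at least $1-\exp(-cn/K^2)$.*

**Proof.** Write $x=(t,v)\in R^n\times R^n$. Put $\omega=\sqrt{L^2-\alpha^2}$ and

$$F(t,v)=(\alpha t+\omega v,\ -\omega t+\alpha v).$$

Then (3) holds and $U=F/L$ is orthogonal. Let $\vartheta=(\gamma-\alpha/L)/k$. For a $k$-bi-Lipschitz operator $F_0$ on $R^n$ define

$$g(t)=\frac\alpha Lt-\vartheta F_0(t),\qquad C(t,v)=U\big(\{g(t)\}\times R^n\big).$$

The projection is $\Pi_{C(t,v)}(z)=U(g(t),(U^{-1}z)_2)$. Since $g$ has Lipschitz constant at most $\alpha/L+\vartheta k=\gamma$, condition (4) holds.

The first component of $U^{-1}x$ is $(\alpha t-\omega v)/L$. Therefore

$$U^{-1}r(t,v)=\Big(\vartheta F_0(t)-\frac\omega Lv,\ v\Big),$$

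which is a bijection. Since $\vartheta k\le1$, differences satisfy

$$\|\Delta r\|\le\|\Delta t\|+\sqrt2\,\|\Delta v\|\le2\|\Delta x\|.$$

Conversely, $\|\Delta v\|\le\|\Delta r\|$ and $\vartheta\|\Delta F_0\|\le\sqrt2\,\|\Delta r\|$. Hence

$$\|\Delta x\|\le\big(1+2k^2/\vartheta^2\big)^{1/2}\|\Delta r\|\le\frac{2k}{\vartheta}\|\Delta r\|.$$

This proves (i).

The solution is $x_*=(F_0^{-1}(0),0)$, and $C(t,v)$ is determined by the single value $F_0(t)$. The given procedure, with its output restricted to the first component, is thus a procedure for $F_0$ with $N$ evaluations on $\Lambda$. Choosing $F_0$ by Theorem 1 gives (ii). □

**Remark 5.** In Theorem 3 the residual certifies the error of every point, with a constant independent of $n$ and $K$. So the stopping rules proposed in [6] remain valid for these problems. What is lost above the threshold is the ability to find efficiently a point at which to stop.
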